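# Case-only nonparametric survival analysis of epidemic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival analysis of epidemic data normally needs the people who were exposed and escaped infection. We show that it can be done without them. We consider completed SEIR outbreaks on an arbitrary contact network, with one primary case per group and independent infectious contact intervals from a common continuous distribution. The data are the infection times and latent periods of the cases and the links among them. Infectors are not observed, any unknown set of people may be immune, and reporting may depend arbitrarily on who was infected. The contact interval distribution, including the probability of transmission, is identified given the graph of cases if and only if that graph contains a cycle. We construct a confidence band that has guaranteed finite-sample coverage and needs no smoothing. No band that is valid given the graph of cases can be narrower than order $(1+\kappa)^{-1/2}$, where $\kappa$ is the expected number of redundant infectious contacts. Our band attains this order on every network of bounded degree, provided that finite contact intervals have a second moment and outbreaks are reported independently with probabilities bounded below.

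## 1. Introduction

The probability that an infectious person transmits to a susceptible contact is a basic quantity in infectious disease epidemiology. Its estimation ordinarily rests on a denominator, the number of susceptible people exposed. That denominator is often the weakest part of the data. Uninfected contacts go unlisted, some listed contacts were immune from the start, and large clusters are more likely to be reported than small ones.

Kenah (2011) based the analysis of epidemic data on the *contact interval*, which runs from the onset of infectiousness in one person to the first contact capable of infecting a given other person. Kenah (2013) estimated its distribution nonparametrically with unobserved infectors, using a smoothed EM algorithm whose convergence theory was left heuristic. Regression models followed (Kenah, 2015; Sharker et al., 2024; Lee et al., 2026). On a contact network, all of these methods use the person-time of susceptible people who escape. Methods based on generation intervals (Wallinga and Teunis, 2004; Hens et al., 2012) use only cases, but they do not estimate the probability of transmission.

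Generation intervals contract when several infectors compete for one susceptible (Svensson, 2007; Kenah et al., 2008; Park et al., 2020). This is usually treated as a bias. Here it replaces the denominator: the amount of contraction measures how many infectious contacts were competing. Write the distribution function of the infectious contact interval as $F=pG$, where $p$ is the probability of infectious contact and $G$ describes its timing. In the model of Section 1.1, which has a common continuous $F$ and completely observed outbreaks, we prove the following.

1. Given the graph of cases, their infection times identify $G$ whenever there is a secondary case. They identify $p$ if and only if the graph has a cycle (Theorem 1).
2. Explicit confidence limits for $p$, $G$ and $F$ have finite-sample coverage on every network, under any prior immunity and any reporting rule based on who was infected (Theorem 2).
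3. On every graph of cases, a conditionally valid interval for $p$ must have length at least of order $(1+\kappa)^{-1/2}$. Here $\kappa$ is the expected number of infectious contacts that lose the race to another infector (Theorem 3).
4. Our limits attain this order, and the band for $G$ has width of order $m^{-1/2}$ with $m$ secondary cases. This needs bounded degrees, a second moment of $G$, and independent reporting with probabilities bounded below. A single outbreak is enough, and the network needs no other structure (Theorem 4).

Special cases of the phenomenon are known. In a Reed–Frost household of three with everyone infected, the two secondary cases belong to the same generation with probability $1/(3-2p)$; this can be read from the chain probabilities in Bailey (1975). Unknown numbers of susceptibles have been estimated in parametric mass-action models (Hayakawa et al., 2003; Lau and Yip, 2008; KhudaBukhsh et al., 2020). Conditioning on being a case is the idea of the self-controlled case series (Farrington, 1995), which concerns independent individuals. We know of no earlier nonparametric case-only estimator of $p$. Nor do we know of a finite-sample band for $F$ on a general network with unobserved infectors, even when denominators are available.

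The remainder of this section gives the model and its conditional likelihood. Section 2 proves identification and constructs the confidence limits, Section 3 determines their precision, and Section 4 lists limitations. Appendix A extends the coverage result to variable infectious periods and covariates.

### 1.1 Stochastic SEIR model and observed data

The contact network is a finite simple undirected graph, and we write $i\sim j$ for neighbors. Immune people can neither acquire nor transmit infection, so we delete them from the network. The population consists of one or more *groups* with no edges between them. Each group has one *primary case*, infected at time $0$, and no other imported infection.

Person $i$ is infected at time $t_i\le\infty$ and becomes infectious at $o_i=t_i+\varepsilon_i$. The latent periods $\varepsilon_i\ge0$ are arbitrary fixed numbers. If they are random and independent of the contact intervals, we condition on them. The infectious contact intervals $\tau^*_{ij}$, $i\sim j$, are independent, with
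$$
\Pr(\tau^*_{ij}\le\tau)=F(\tau)=pG(\tau),\qquad \Pr(\tau^*_{ij}=\infty)=q=1-p .
$$
Here $0<p<1$, and $G$ is a continuous distribution function with $G(0)=0$. It need not have a density. Every non-primary $j$ has $t_j=\min_{i\sim j}(o_i+\tau^*_{ij})$. We write
$$
S=1-F,\qquad \bar G=1-G,\qquad x=p/q .
$$
The model of Kenah (2013) with cumulative hazard $\Lambda$ and a constant infectious period $\iota$ corresponds to $S(\tau)=e^{-\Lambda(\tau\wedge\iota)}$.

On each edge, only the interval from the end that is infected first can affect the epidemic, and it has no effect before that infection. We may therefore attach one variable $X_e\sim F$ to each edge $e$ and use it in whichever direction is needed. We call $e$ *open* if $X_e<\infty$ and *closed* otherwise. This is the usual percolation representation (Grassberger, 1983). Since $G$ is continuous, ties between infection times in a group, or between competing infectors, have probability zero.

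After the outbreaks end, some groups are *reported*. The reporting rule may be random and unknown, but it depends on the outbreaks only through the set of people infected. The *case graph* $H$ is the subgraph induced by the cases in the reported groups. We observe $H$, its primary cases, and $t_i$ and $\varepsilon_i$ for $i\in H$. We observe nothing about anyone else. Let $m$ be the number of secondary cases in $H$.

### 1.2 Likelihood given the case graph

Let $\omega$ be the set of open edges of $H$. It connects every case to a primary case, and we call any edge set with this property *connecting*. Exactly $m$ edges of $\omega$ transmit infection. The other
$$
N=|\omega|-m
$$
edges are *redundant*.

The cases in a group form a given set $A$ exactly when the open edges within $A$ connect it to the primary case and all edges leaving $A$ are closed. These two conditions involve disjoint sets of edges. Hence, given $H$, the variables $X_e$ on its edges are independent draws from $F$ conditioned on $\omega$ being connecting. Equivalently,
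$$
\Pr(\omega\mid H)\propto x^{N}\quad\text{for connecting }\omega,\qquad (X_e)_{e\in\omega}\text{ are i.i.d. }G\text{ given }(H,\omega). \tag{1}
$$
The uninfected, the immune and the reporting rule do not appear in (1). We define
$$
\kappa=\kappa_H(p)=\mathbb E[N\mid H].
$$

Let $v_j$ be the infector of $j$. A transmission forest $\mathbf v$ with given infection times occurs when its edges have the required intervals and no other edge transmits sooner. Thus
$$
\Pr(\mathbf v,\mathrm d\mathbf t\mid H)\;\propto\;\prod_{j}\Big\{F(\mathrm dt_j-o_{v_j})\prod_{i\sim j,\ i\ne v_j}S(t_j-o_i)\Big\}, \tag{2}
$$
where $j$ runs over secondary cases and neighbors are taken in $H$. If $G$ has a density $g$, the density of $\mathbf t$ is proportional to
$$
\prod_j\sum_{i\sim j}g(t_j-o_i)\prod_{l\sim j,\ l\ne i}\{1-pG(t_j-o_l)\}.
$$
At $p=0$ this has the form of the Wallinga–Teunis likelihood, restricted to $H$. The generation interval approach is therefore a boundary case of the conditional model.

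## 2. Methods

Two parts of the data have simple exact distributions. Bridges of $H$ give a sample from $G$. Cases infected after all their neighbors show how much contraction has occurred. Throughout this section, neighbors are neighbors in $H$.

### 2.1 Estimating the timing of infectious contact

The edges of $H$ split into *blocks*, each of which is a bridge or a maximal 2-connected subgraph. Infection enters a block through its vertex nearest the primary case. An edge set is connecting if and only if it connects every block. By (1), the blocks are independent given $H$. Measured from the infection of its entry vertex, the times in a block $K$ follow the conditional model with case graph $K$.

In particular, if $ij$ is a bridge entered at $i$, then $t_j-o_i=X_{ij}$. Given $H$, these *bridge intervals* are an i.i.d. sample from $G$. Let $B$ be their number and $\hat G$ their empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
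$$
\Pr\big(\|\hat G-G\|_\infty>\delta\mid H\big)\le 2e^{-2B\delta^2}. \tag{3}
$$

### 2.2 Generation interval contraction in late cases

Let $s_j=\max_{i\sim j}t_i$. A case $j$ is *late* if it has at least two neighbors and $t_j>s_j$. Let $J$ be the set of late cases, and let $\mathcal G$ be the $\sigma$-field generated by $H$, $J$ and $(t_i)_{i\notin J}$.

No two late cases are adjacent. The neighbors of a late case are joined to the primary case by transmission chains that avoid it, so none of its edges is a bridge. Hence $\hat G$ is $\mathcal G$-measurable.

Define the vector $r_j(u)=\big(\bar G(u-o_i)\big)_{i\sim j}$. At $u=s_j$, the coordinate of the most recently infected neighbor equals $1$. For nonnegative vectors $r'$ and $r\neq0$, put
$$
\Phi_p(r)=\prod_i(1+xr_i)-1,\qquad Q_p(r',r)=\frac{\Phi_p(r')}{\Phi_p(r)} .
$$

**Lemma 1.** *Given $\mathcal G$, the infection times of the late cases are independent, and*
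$$
\Pr(t_j>u\mid\mathcal G)=Q_p\big(r_j(u),r_j(s_j)\big),\qquad u\ge s_j. \tag{4}
$$

*Proof.* Fix a possible value $J_0$ of $J$, and restrict (2) to the event that all members of $J_0$ are late. On this event, no neighbor of $J_0$ is late, and the lateness of any other case is decided by the times outside $J_0$. So the further restriction to $J=J_0$ involves only those times.

A member $j$ of $J_0$ infects nobody, and all factors $S(t_i-o_j)$ equal $1$. After summing over $v_j$, the only factor involving $t_j$ is the measure
$$
\mathbf 1_{t_j>s_j}\sum_{i\sim j}F(\mathrm dt_j-o_i)\prod_{l\sim j,\ l\ne i}S(t_j-o_l).
$$
This factorization gives independence. By the product rule and the identity $S=q(1+x\bar G)$, the mass of $(u,\infty)$ is
$$
\prod_{i\sim j}S(u-o_i)-q^{\deg j}=q^{\deg j}\,\Phi_p(r_j(u)).
$$
Normalizing gives (4). ∎

For example, take three cases in a household with no latent period, the second infected at time $s$. The third is still uninfected at time $s+\tau$ with probability
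$$
\frac{q\{\bar G(\tau)+\bar G(s+\tau)\}+p\,\bar G(\tau)\bar G(s+\tau)}{q+\bar G(s)} .
$$
The number of other household members is irrelevant. The next lemma shows that a larger $p$ always brings the infection forward.

**Lemma 2.** *Let $0\le r'\le r\le1$ coordinatewise, with $r\ne0$. Then $Q_p(r',r)$ is nonincreasing in $p$. If two coordinates of $r$ are at least $a>0$ and $a/4\le\sum_i(r_i-r_i')\le a/2$, then*
$$
\frac{\partial}{\partial p}\ln Q_p(r',r)\le-\frac a4\,\psi\Big(\frac{pa}2\Big)<0,\qquad\text{where }\psi(\sigma)=1-(1+\sigma)e^{-\sigma}. \tag{5}
$$

*Proof.* We may assume $r'\ne0$. Put $\pi_i=pr_i/(q+pr_i)$. Direct differentiation gives
$$
pq\,\frac{\partial}{\partial p}\ln\Phi_p(r)=\mu(r):=\frac{\sum_i\pi_i}{1-\prod_i(1-\pi_i)} .
$$
With $\sigma_l=\sum_{i\ne l}\pi_i$,
$$
\frac{\partial\mu}{\partial\pi_l}=\frac{1-(1+\sigma_l)\prod_{i\ne l}(1-\pi_i)}{\{1-\prod_i(1-\pi_i)\}^2}\ge\psi(\sigma_l)\ge0 .
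$$
Hence $\mu(r')\le\mu(r)$, which proves the first claim.

Under the additional hypothesis, two coordinates stay at least $a/2$ along the segment from $r'$ to $r$. Since $\pi_i\ge pr_i$, every $\sigma_l$ is at least $pa/2$ there. Also $\partial\pi_i/\partial r_i\ge pq$, and $\psi$ is increasing. Therefore $\mu(r)-\mu(r')\ge pq\,\psi(pa/2)\,a/4$, which is (5). ∎

### 2.3 Identification

**Theorem 1.** *Fix a case graph $H$ with $m\ge1$ and its latent periods. Among all $p\in(0,1)$ and all continuous $G$, the distribution of the infection times given $H$ determines $G$. It determines $p$ if and only if $H$ contains a cycle.*

*Proof.* If $H$ is a forest, every edge is a bridge. The data are then equivalent to $m$ independent draws from $G$, whatever the value of $p$.

Otherwise, by Section 2.1, we may replace $H$ by a 2-connected block. Suppose $(p,G)$ and $(p',G')$ give the same distribution. Then their conditional distributions (4) agree almost surely.

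We first show that $G=G'$. By symmetry, assume that the right endpoint of the support of $G$ is at least that of $G'$. For each $\eta>0$, continuity gives a $y$ with $0<\bar G(y)\le\eta$ and $1-G'(y)\le\eta$. Take a depth-first search tree of $H$ rooted at the primary case, and a leaf $j$ with parent $i$. Every other neighbor of $j$ is a proper ancestor of $i$.

Under $(p,G)$, there is positive probability that $\omega$ is this tree and all its intervals exceed $y$. Then $j$ is late, $s_j=t_i$, and $t_i-o_l>y$ for each other neighbor $l$ of $j$. At such a configuration, (4) with $u=o_i+\tau$ equals $1-G(\tau)+O(\eta)$ under one parameter and $1-G'(\tau)+O(\eta)$ under the other. Letting $\eta\to0$ gives $G=G'$.

Next, there is positive probability that every edge is open. The last case $j$ is then late, and $X_{ij}>s_j-o_i$ for all $i\sim j$. Since $\bar G(X_{ij})>0$ almost surely, the smallest coordinate $a$ of $r_j(s_j)$ is positive. Choose $u$ so that the sum of the coordinates of $r_j(u)$ has fallen by $a/2$ from its value at $s_j$. By Lemma 2, (4) is strictly decreasing in $p$ at this $u$. Hence $p=p'$. ∎

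### 2.4 Confidence limits

Fix $\alpha\in(0,1)$ and let
$$
\delta=\sqrt{\ln(4/\alpha)/(2B)} .
$$
If $B=0$, set $\delta=\infty$ and $\hat G=0$. If $\delta\ge1$, we report the trivial limits $\underline p=0$ and $\overline p=1$.

Otherwise, let $\hat r_j(u)$ be $r_j(u)$ with $\hat G$ in place of $G$. For $k=1,2,\dots$, make the following definitions.

- $J_k$ is the set of late cases $j$ for which two coordinates of $\hat r_j(s_j)$ are at least $2^{-k}$, and $n_k=|J_k|$.
- For $j\in J_k$, $u_{jk}$ is the first time at which the sum of the coordinates of $\hat r_j$ is at least $2^{-k-2}$ below its value at $s_j$.
- $Y_k=\sum_{j\in J_k}\mathbf 1_{t_j>u_{jk}}$ and $z_k=\sqrt{n_k\ln(2^{k+2}/\alpha)/2}$.

By Lemma 1, the mean of $Y_k$ given $\mathcal G$ is $M_k(p)$, where
$$
M_k(p')=\sum_{j\in J_k}Q_{p'}\big(r_j(u_{jk}),\,r_j(s_j)\big).
$$
This depends on the unknown $G$, so we bracket it by
$$
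M_k^{\pm}(p')=\sum_{j\in J_k}Q_{p'}\big((\hat r_j(u_{jk})\pm\delta)_+,\ (\hat r_j(s_j)\mp\delta)_+\big),
$$
with the shifts and positive parts taken coordinatewise.

Call $p'\in(0,1)$ *too large* if $Y_k>M_k^+(p')+z_k$ for some $k$. Call it *too small* if $Y_k<M_k^-(p')-z_k$ for some $k$. Let $\overline p$ be the infimum of the values that are too large, or $1$ if there are none. Let $\underline p$ be the supremum of the values that are too small, or $0$ if there are none.

Finding these limits is a one-dimensional search. Once $2^{-k}\le1/B$, neither $J_k$ nor $u_{jk}$ changes with $k$, so only about $\log_2B$ values of $k$ are needed.

**Theorem 2.** *In the model of Section 1.1, for every case graph $H$, the following hold simultaneously with probability at least $1-\alpha$ given $H$:*
$$
\|\hat G-G\|_\infty\le\delta,\qquad \underline p\le p\le\overline p,
$$
$$
\underline p\,\big(\hat G(\tau)-\delta\big)_+\le F(\tau)\le\overline p\,\min\big(\hat G(\tau)+\delta,1\big)\quad\text{for all }\tau. \tag{6}
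$$

*Proof.* We may assume $\delta<1$. The first inequality fails with probability at most $\alpha/2$, by (3). The sets $J_k$ and times $u_{jk}$ are $\mathcal G$-measurable. By Lemma 1 and the inequality of Hoeffding (1963),
$$
\Pr\big(|Y_k-M_k(p)|>z_k\mid\mathcal G\big)\le\alpha2^{-k-1}.
$$
So with probability at least $1-\alpha$, none of these failures occurs. In that event $M_k^-\le M_k\le M_k^+$, because $\Phi_{p'}$ is increasing in each coordinate.

For $p'\le p$, Lemma 2 now gives
$$
M_k^+(p')\ge M_k(p')\ge M_k(p)\ge Y_k-z_k .
$$
Thus no $p'\le p$ is too large, and $\overline p\ge p$. In the same way $\underline p\le p$, and (6) follows from $F=pG$. ∎

Applying $-\ln(1-\cdot)$ to (6) gives a band for the cumulative hazard.

## 3. Precision

We now show that $\kappa$ plays the role of the sample size for $p$. Sections 3.1 and 3.2 give a lower bound on every case graph. Sections 3.3 and 3.4 show that epidemics supply enough bridges and late cases, and Section 3.5 concludes that the bound is attained.

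### 3.1 The variance of the number of redundant contacts

By (1), the complete-data information about $\ln x$ is $\mathrm{Var}(N\mid H)$. We bound it using the following result.

**Refined log-concavity** (Chan and Pak, 2021, Theorem 1.4). *Let $I(n)$ be the number of independent sets of size $n$ in a matroid of rank $\nu$, and let $1\le n<\nu$. For an independent set $A$, consider the elements $e\notin A$ with $A\cup\{e\}$ independent. Two distinct such elements $e,e'$ are called equivalent if $A\cup\{e,e'\}$ is dependent. Let $P$ be the largest number of equivalence classes over independent sets $A$ of size $n-1$. Then*
$$
I(n)^2\ge\Big(1+\frac1n\Big)\Big(1+\frac1{P-1}\Big)I(n-1)\,I(n+1).
$$

**Lemma 3.** *For every $H$ and $p$, $\ \mathrm{Var}(N\mid H)\le3(1+\kappa)$.*

*Proof.* Merge the primary cases into one vertex, so that the connecting sets are the connected spanning subgraphs. Let $\nu=|E(H)|-m$, and let $c_k$ count the connecting sets with $m+k$ edges, for $0\le k\le\nu$. Their complements are the independent sets of the cographic matroid, so $c_k=I(\nu-k)$.

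Let $1\le k<\nu$. Deleting an independent set of size $\nu-k-1$ leaves a connected graph with $k+1\ge2$ independent cycles. The elements that can be added to the set are the non-bridge edges of this graph. Two of them are equivalent if deleting both disconnects it.

Contract the bridges. The remaining edges form $e$ paths between the $n$ vertices of degree at least three, with all interior vertices of degree two. The ends of a path may coincide. We have $e=n+k$ and $2e\ge3n$, so $e\le3k$. Edges on the same path are equivalent, so $P\le3k$. Therefore
$$
c_k^2\ge\Big(1+\frac1{3k}\Big)c_{k-1}c_{k+1}\ge\Big(1+\frac1k\Big)^{1/3}c_{k-1}c_{k+1}.
$$
Thus $\rho_k=k^{1/3}c_k/c_{k-1}$ is nonincreasing for $1\le k\le\nu+1$, with $\rho_{\nu+1}=0$.

All expectations below are conditional on $H$. By (1), for any function $\phi$,
$$
\mathbb E[N^{1/3}\phi(N)]=\mathbb E[x\rho_{N+1}\phi(N+1)].
$$
Apply this with $\phi(k)=k^{5/3}$ and with $\phi=1$. A nonincreasing and a nondecreasing function of $N$ have nonpositive covariance, so
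$$
\mathbb E N^2\le\mathbb E[N^{1/3}]\;\mathbb E[(N+1)^{5/3}].
$$
By the mean value theorem and Jensen's inequality,
$$
\mathrm{Cov}(N^{1/3},N^{5/3})\le\tfrac53\,\mathbb E[N^{1/3}]\;\mathbb E[(N+1)^{2/3}]\le\tfrac53(1+\kappa).
$$
Finally, for $u\ge w\ge0$, the Cauchy–Schwarz inequality gives
$$
(u^{1/3}-w^{1/3})(u^{5/3}-w^{5/3})=\tfrac59\int_w^us^{-2/3}\mathrm ds\int_w^us^{2/3}\mathrm ds\ge\tfrac59(u-w)^2 .
$$
Applied to two independent copies of $N$, this shows that the covariance is at least $\frac59\mathrm{Var}(N)$. ∎

### 3.2 A lower bound for every case graph

Suppose an interval is required to have coverage $1-\alpha$, given which groups were reported, under every reporting rule. Then it must have that coverage given $H$, since one possible rule reports each group only when its cases form a specified set. The next theorem applies to all such intervals.

**Theorem 3.** *Fix any case graph $H$, its latent periods, and $G$. Let $I$ be an interval computed from the data, with $\Pr_p(p\in I\mid H)\ge1-\alpha$ for all $p$. It may also use $G$ and who-infected-whom. Then for all $p,\gamma\in(0,1)$,*
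$$
\Pr\nolimits_p\Big(\operatorname{length}(I)\ge\frac{\gamma\,pq}{3\sqrt{1+\kappa_H(p)}}\ \Big|\ H\Big)\ge1-2\alpha-\gamma .
$$

*Proof.* The data and the infectors are functions of the $X_e$ on $H$. By (1), these form an exponential family with parameter $\theta=\ln x$ and sufficient statistic $N$. In particular, $\kappa$ is nondecreasing in $\theta$.

Let $h=\gamma/\sqrt{1+\kappa_H(p)}$, and let $p'$ correspond to $\theta-h$. By Lemma 3, the Kullback–Leibler divergence between the two distributions is at most $\frac32h^2\{1+\kappa_H(p)\}=\frac32\gamma^2$. By Pinsker's inequality, their total variation distance is at most $\gamma$. Hence, under $p$, the interval contains both $p$ and $p'$ with probability at least $1-2\alpha-\gamma$.

Since $\mathrm dp/\mathrm d\theta=pq$ and $|\mathrm d\ln(pq)/\mathrm d\theta|\le1$, we have $p-p'\ge hpq\,e^{-h}\ge hpq/3$. ∎

A simultaneous band for $F$ gives an interval for $p$ as $\tau\to\infty$, so the same bound applies to its maximal width.

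### 3.3 Counting bridges and late cases

From now on, probabilities refer to the whole experiment unless conditioning is shown. We assume the following.

- **(A1)** Every person has at most $d$ neighbors, and $\eta\le p\le1-\eta$ for some $\eta>0$.
- **(A2)** $\int\tau^2\,\mathrm dG(\tau)\le b\,\xi^2$, where $\xi$ is a median of $G$.
- **(A3)** Groups are reported independently, each with a probability that depends on its own set of cases. This probability is at least $w>0$ whenever the group has a secondary case.

Fix $a\in(0,1)$. A person $z$ is *doubly exposed* at time $t$ if $z$ is still susceptible, a neighbor of $z$ is infected at $t$, and a previously infected neighbor $l$ has $\bar G(t-o_l)\ge a$. Within the reported groups, define three counts.

- $D_a$ is the number of people who are ever doubly exposed.
- $L_a$ is the number of late cases $j$ with two coordinates of $r_j(s_j)$ at least $a$.
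- $m_\ell$ is the number of secondary cases that lie on a cycle of at most $\ell$ non-immune people in the contact network.

The next proof uses local forcing of a pattern, in the spirit of pattern theorems for lattice clusters (Madras, 1999).

**Lemma 4.** *Under (A1) and (A3), there is a $c=c(d,\eta,w,\ell)>0$ such that $\mathbb E\,e^{cU-V}\le1$ for each of the pairs $(U,V)=(m,B)$, $(D_a,L_a)$ and $(m_\ell,N)$. Consequently, for each pair, $V\ge cU-\ln(1/\gamma)$ with probability at least $1-\gamma$.*

*Proof.* We first treat one group that is always reported.

*The history.* Let $\mathcal F_n$ record the identities, times and infectors of the first $n$ infections, and let $t$ be the time of the $n$th. This history places a separate constraint on each $X_e$, so the $X_e$ are independent given $\mathcal F_n$. An edge from an infected $i$ to a susceptible is conditioned only on $X_e>t-o_i$, and an edge between susceptibles is unconditioned.

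Hence every edge with a susceptible end is closed with conditional probability at least $q$. An edge between susceptibles, or from the $n$th case to a susceptible, is open with conditional probability $p$.

*Trials.* For each pair $(U,V)$, we give person $z$ a fixed edge set $E_z$, a stopping time $T_z\le\infty$ for $(\mathcal F_n)$, and a success event $W_z\subseteq\{T_z<\infty\}$.

1. For $(m,B)$, let $E_z$ contain all edges incident to $z$ or to a neighbor of $z$. For non-primary $z$, let $T_z$ index the first infection of a neighbor. Let $W_z$ be the event that the edge from this new case to $z$ is open and all edges at the still susceptible neighbors of $z$ are closed. On $W_z$, $z$ becomes a leaf of $H$ and contributes a bridge. Every secondary case has $T_z<\infty$.
2. For $(D_a,L_a)$, let $T_z$ index the infection at which $z$ is first doubly exposed, and define $E_z$ and $W_z$ in the same way. On $W_z$, $z$ is infected and no further neighbor of $z$ is. So $z$ is counted in $L_a$.
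3. For $(m_\ell,N)$, let $E_z$ be a fixed cycle of length at most $\ell$ through $z$, if there is one. Let $T_z$ index the first infection on this cycle, and let $W_z$ be the event that all its edges are open. Every person counted in $m_\ell$ has $T_z<\infty$.

People for whom no trial has been defined are ignored. In each case, $W_z$ is determined by $\mathcal F_{T_z}$ and $(X_e)_{e\in E_z}$. On $\{T_z=n\}$, its probability given $\mathcal F_n$ and $(X_e)_{e\notin E_z}$ is at least $c_0=\eta^{d^2+\ell}$.

*An exponential bound.* The people can be colored with $\chi=\chi(d,\ell)$ colors so that those of one color have disjoint sets $E_z$. Define $\lambda>0$ by $e^\lambda(1-c_0+c_0/e)=1$. For one color, multiply the factors
$$
\exp\{\mathbf 1_{T_z=n}(\lambda-\mathbf 1_{W_z})\}
$$
in the lexicographic order of $(n,z)$. On $\{T_z=n\}$, the factors preceding $(n,z)$ are determined by $\mathcal F_n$ and $(X_e)_{e\notin E_z}$. So including the next factor cannot increase the expectation, and the full product has mean at most $1$.

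Averaging over colors and using Jensen's inequality, we get
$$
\mathbb E\exp\Big\{\frac\lambda\chi\sum_z\mathbf 1_{T_z<\infty}-\frac1\chi\sum_z\mathbf 1_{W_z}\Big\}\le1 .
$$
The first sum is at least $U$, and the second is at most $\chi V$. For the third pair, the latter holds because the successful cycles of one color are edge-disjoint cycles of $\omega$, so there are at most $N$ of them. Therefore $\mathbb E\,e^{Z}\le1$ for $Z=\lambda U/\chi-V$.

*Reporting.* Now let $R$ be the reporting probability of the group given its outbreak, and put $Z'=w\lambda U/\chi-V$. Then $Z'\le\min(Z,wZ)$, and we claim that
$$
R(e^{Z'}-1)\le w(e^Z-1).
$$
For $Z\ge0$, this follows from $e^{wZ}-1\le w(e^Z-1)$. For $Z<0$, there is a secondary case, so it follows from $R\ge w$.

The group contributes $e^{Z'}$ if it is reported and $1$ otherwise. The mean of this contribution is $1+\mathbb E[R(e^{Z'}-1)]\le1$. Multiplying over the independent groups proves the first assertion with $c=w\lambda/\chi$. The second is Markov's inequality. ∎

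### 3.4 Redundant contacts and double exposures

Each redundant contact comes from a race between two infectors. The race says little about $p$ if one infector's infectiousness is nearly exhausted when the other is infected. We show that few races are of this kind, whatever the graph and the latent periods.

**Lemma 5.** *Under (A1) and (A2), for each $\gamma>0$ there is an $a=a(d,b,\gamma)>0$ such that*
$$
\Pr\big(D_a\ge N/(2d)\mid H,\omega\big)\ge1-\gamma .
$$

*Proof.* Condition on $H$ and $\omega$, so that the open intervals are i.i.d. $G$. The *head* $j$ of a redundant edge is its later-infected end. Its other end and the infector $v_j$ are both infected before $j$. Call these two people $l$ and $i$, labeled so that $t_l<t_i$.

Call the edge *bad* if $\bar G(t_i-o_l)<a$. If it is not bad, its head is doubly exposed. Each person is the head of at most $d$ edges. By Markov's inequality, it suffices to prove that in each group
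$$
\mathbb E[\text{number of bad edges}]\le\big\{(6d+12)a+12\sqrt{ab}\big\}N. \tag{7}
$$

Assume $N\ge1$. Repeatedly delete from $\omega$ the non-primary vertices of degree one. This removes no redundant edge, and it changes no infection time or infector among the remaining vertices. Call the primary case and the vertices of remaining degree at least three *branch points*.

The remaining graph consists of $e$ paths between its $n$ branch points, with interior vertices of degree two. The ends of a path may coincide. Since $e=n-1+N$ and $2e\ge3(n-1)$, we have $e\le3N$.

*Heads at branch points.* For a bad edge, $X_{lj}\ge t_j-o_l>t_i-o_l$, so $\bar G(X_{lj})<a$. A given edge has this last property with probability $a$. There are at most $6N$ incidences between edges and branch points, and each accounts for at most $d$ bad edges. These heads contribute at most $6daN$ to (7).

*Heads inside a path.* Label the vertices of a path $0,\dots,h$, and let $X_v$ be the interval on the edge between $v-1$ and $v$. A path of bridges has no redundant edge, so assume that the path lies on a cycle.

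Condition on all intervals outside the path. Let $A_0$ and $A'_h$ be the infection times that its ends would have if its interior were removed. Define the arrival times from the two sides by
$$
A_v=A_{v-1}+\varepsilon_{v-1}+X_v,\qquad A'_{v-1}=A'_v+\varepsilon_v+X_v .
$$
If an interior vertex $v$ is a head, the transmission chains to $v-1$ and $v+1$ avoid $v$. Thus $t_{v-1}=A_{v-1}$ and $t_{v+1}=A'_{v+1}$.

Consider bad edges for which $v+1$ is the earlier of these two; the other case is symmetric. Put
$$
y_v=A_{v-1}-A'_{v+1}-\varepsilon_{v+1},
$$
which is independent of $(X_v,X_{v+1})$. Such an edge requires $\bar G(y_v)<a$ and $X_{v+1}>y_v$. Choose $y>0$ with $\bar G(y)=a$. The expected number of these edges on the path is at most
$$
\sum_v\mathbb E\big[\bar G(y_v)\mathbf 1_{y_v>y}\big]. \tag{8}
$$

Now $y_{v+1}-y_v=\varepsilon_{v-1}+\varepsilon_{v+1}+X_v+X_{v+2}\ge X_v$. Hence, for an interval $I$ of length $\xi$, the events $\{y_v\in I,\ X_v>\xi\}$ are disjoint. Each has probability $\frac12\Pr(y_v\in I)$, so $\sum_v\Pr(y_v\in I)\le2$. It follows that (8) is at most
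$$
2\sum_{n\ge0}\bar G(y+n\xi)\le2a+\frac2\xi\int_y^\infty\bar G(\tau)\,\mathrm d\tau\le2a+2\sqrt{ab}.
$$
The last step uses $\int_y^\infty\bar G\le\int_y^\infty\tau\,\mathrm dG(\tau)$, the Cauchy–Schwarz inequality and (A2). Summing over two sides and at most $3N$ paths proves (7). ∎

### 3.5 The width of the confidence limits

**Theorem 4.** *Assume (A1)–(A3), and fix $\alpha,\gamma\in(0,1)$ and $\ell\ge3$. There is a constant $C=C(d,\eta,b,w,\alpha,\gamma,\ell)$ such that, for every contact network, set of immune people and choice of latent periods, with probability at least $1-\gamma$,*
$$
\min(\delta,1)\le\frac C{\sqrt{1+m}},\qquad \overline p-\underline p\le\frac C{\sqrt{1+\kappa}},\qquad 1+\kappa\ge\frac{1+m_\ell}C, \tag{9}
$$
*and the band (6) has width at most $C/\sqrt{1+\kappa}$ for all $\tau$.*

*Proof.* Let $c$ and $C$ denote positive constants that depend only on the listed quantities and may change from line to line. Take $a$ from Lemma 5 with error probability $\gamma/7$. Decreasing $a$ only increases $D_a$, so we may assume $a=2^{1-k}$ for an integer $k\ge2$.

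With probability at least $1-\gamma$, the following seven inequalities all hold:
$$
B\ge cm-C,\qquad L_a\ge cD_a-C,\qquad N\ge cm_\ell-C,\qquad D_a\ge N/(2d),
$$
$$
|N-\kappa|\le C\sqrt{1+\kappa},\qquad \sqrt B\,\|\hat G-G\|_\infty\le C,\qquad |Y_k-M_k(p)|\le C\sqrt{n_k}.
$$
The first three come from Lemma 4, and the fourth from Lemma 5. The fifth comes from Lemma 3 and Chebyshev's inequality, and the sixth from (3). The last, which is needed only when $\delta<1$, comes from Lemma 1 and Hoeffding's inequality.

The first and third claims in (9) follow at once. The second is trivial when $\kappa$ is bounded, so assume that $\kappa$ exceeds a large constant.

Since $\kappa\le|E(H)|\le dm$, we have $B\ge c\kappa$. Hence $\delta$ and $\|\hat G-G\|_\infty$ are at most $C\kappa^{-1/2}$. In particular $\|\hat G-G\|_\infty\le2^{-k}$, so every case counted in $L_a$ belongs to $J_k$, and
$$
n_k\ge L_a\ge c\kappa .
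$$

The bridge intervals are almost surely distinct, so the sum of the coordinates of $\hat r_j$ has jumps of at most $d/B\le2^{-k-2}$. Its fall from $s_j$ to $u_{jk}$ therefore lies between $2^{-k}/4$ and $2^{-k}/2$. Thus Lemma 2, with $2^{-k}$ in place of $a$, applies to each term of
$$
\hat M(p')=\sum_{j\in J_k}Q_{p'}\big(\hat r_j(u_{jk}),\hat r_j(s_j)\big).
$$
For $p'\in[\eta/2,1-\eta/2]$ each term is at least $c$, so (5) gives $\mathrm d\hat M/\mathrm dp'\le-cn_k$ on that interval.

On the same interval, $\Phi_{p'}$ is uniformly bounded and Lipschitz on vectors with at most $d$ coordinates in $[0,2]$. All denominators in $M_k$, $M_k^\pm$ and $\hat M$ are at least $c$, because each is evaluated at a vector with a coordinate of at least $1-\delta\ge1/2$. Consequently $M_k$ and $M_k^\pm$ differ from $\hat M$ by at most $Cn_k\kappa^{-1/2}$.

Also $z_k\le C\sqrt{n_k}\le Cn_k\kappa^{-1/2}$. For $0<h\le\eta/2$, we conclude that
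$$
Y_k-M_k^+(p+h)-z_k\ge n_k\big(ch-C\kappa^{-1/2}\big),
$$
$$
M_k^-(p-h)-z_k-Y_k\ge n_k\big(ch-C\kappa^{-1/2}\big).
$$
Take $h=2C\kappa^{-1/2}/c$, which is at most $\eta/2$ for large $\kappa$. Then $p+h$ is too large and $p-h$ is too small, so $\overline p-\underline p\le2h$.

Finally, the width of (6) is at most $(\overline p-\underline p)_++2\min(\delta,1)$, and $\kappa\le dm$. ∎

In household data, every case in a household with at least three non-immune members lies on a triangle. When such cases make up a fixed fraction of all secondary cases, Theorem 4 gives width of order $m^{-1/2}$ for the whole of $F$. This is the usual parametric rate, obtained without denominators, infectors or smoothness. The same holds for one large outbreak on a bounded-degree network in which a fixed fraction of cases lie on short cycles.

Long cycles are much less informative. If $H$ consists of $K$ separate cycles of length $\ell$, then (1) gives $\kappa=Kx/(\ell+x)$. By Theorem 3, valid intervals with $\alpha<1/2$ cannot shrink unless $K/\ell\to\infty$, however many cases and cycles there are.

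## 4. Discussion

The results have several limitations. We list the most serious first.

1. Infection times, latent periods and all links among cases must be observed, as in the model of Kenah (2013). We have not treated symptom onset data or times rounded to days.
2. Prior immunity must be complete where it is present. Unobserved variation in infectiousness, unobserved partial immunity, silent transmitters and repeated importation all fall outside the model.
3. Outbreaks must be followed to their end, and reporting must not depend on the timing of infections. Otherwise (1) can fail.
4. Theorems 1–3 hold on every case graph. Theorem 4 holds with high probability for the case graphs that arise under (A1)–(A3). We have not shown that the rate $(1+\kappa)^{-1/2}$ is attainable on every individual case graph. Our limits are uninformative when $H$ has no bridges.
5. The constants in Theorem 4 deteriorate quickly with the degree, and the method discards part of the data. We claim an optimal order, but not efficiency, and we have not studied its performance at practical sample sizes. The full conditional likelihood (2) is the natural basis for a more efficient method.

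Within these limits, the usual division between case-based and exposure-based methods is not forced by the data. Bridges reveal when infectious contact occurs, and competition around cycles reveals how often it occurs. When denominators have been collected, a case-only interval for $p$ also provides a check on them, since it remains valid under the hidden immunity and selective reporting that would bias a conventional estimate.

## Appendix A. Variable infectious periods and covariates

Condition on individual characteristics that are observed in cases, such as infectious periods and vaccination status. Suppose the directed intervals $\tau^*_{ij}$ are then independent, with continuous distribution functions $F_{ij}=1-S_{ij}$ and masses $q_{ij}\in(0,1)$ at infinity.

The argument of Section 1.2 still applies. Given $H$, the directed intervals within $H$ are conditioned only on every case being reachable from a primary case. This event factors over blocks, so the bridge intervals are independent with distributions $F_{ij}/(1-q_{ij})$. Formula (2) holds with $F_{v_jj}$ and $S_{ij}$ in place of $F$ and $S$. The proof of Lemma 1 then shows that the late cases are independent given $\mathcal G$, with
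$$
\Pr(t_j>u\mid\mathcal G)=\frac{\prod_{i\sim j}S_{ij}(u-o_i)-\prod_{i\sim j}q_{ij}}{\prod_{i\sim j}S_{ij}(s_j-o_i)-\prod_{i\sim j}q_{ij}},\qquad u\ge s_j .
$$
Evaluated at $u=t_j$, these quantities are independent uniform variables. They give exact case-only tests of any fully specified model for the $F_{ij}$.

Now let a *stratum* be a set of ordered pairs, defined by observed characteristics, that share one unknown distribution $F=pG$. Apply Section 2.4 using only the bridges in the stratum and the late cases whose incoming pairs in $H$ all lie in it. The proof of Theorem 2 is unchanged, whatever the distributions of the other pairs.

Stratifying by the infector's infectious period allows contact intervals to depend on that period arbitrarily. If instead the distribution depends only on the vaccination status of the person exposed, we obtain intervals for the transmission probabilities $p_1$ to the vaccinated and $p_0$ to the unvaccinated. The Bonferroni inequality then gives a case-only interval for the vaccine efficacy $1-p_1/p_0$ among people who are not completely immune. In these extended models we claim only coverage. Theorems 1, 3 and 4 are proved for a common distribution.
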